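# Evaluating the Choquet kernel of every order to high precision in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $q$-additive Choquet kernel compares two instances through the minima of all sets of at most $q$ of their $m$ attributes. Fallah Tehrani, Strickert, and Ahrens evaluate it with $O(m^2\log m)$ operations, and a known geometric algorithm yields $O(m^{3/2}\log m)$ for non-negative data. We show that the kernel of any order can be evaluated deterministically to accuracy $\varepsilon$ with $O(m\log m\cdot\log^2(\varepsilon^{-1}\log m))$ floating-point operations on mantissas of $O(\log(m/\varepsilon))$ bits. The error is relative for non-negative data; for signed data it is relative to the sum of the absolute values of the terms. The bound depends neither on $q$ nor on the range of the data. For fixed-point data in the unit interval, all $m$ orders can be approximated together in nearly linear time. Finally, exact evaluation of the full kernel with $m^{1+o(1)}$ bit operations would give randomized triangle detection in $n$-vertex graphs in time $n^{2+o(1)}$.

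**KEYWORDS**
butterfly algorithm, Choquet integral, Choquet kernels, computational complexity, kernel machines

## 1 | INTRODUCTION

In many classification problems, the attributes act in groups: a high value of one attribute may matter only if certain others are high as well. The Choquet integral models such interactions, and it is monotone under suitable constraints on its coefficients. An additivity parameter $q$ limits the size of the interacting groups. Because the number of coefficients can be exponential in the number $m$ of attributes, it is attractive to learn the model in dual form. The instances then enter only through the $q$-additive Choquet kernel, which is evaluated for pairs of training instances and again for every prediction.

Theorem 1 of Fallah Tehrani, Strickert, and Ahrens (2020) gives a formula that evaluates this kernel with $O(m^2\log m)$ operations for every $q$. In this paper, we reduce the cost to nearly linear for every $q$, up to an error $\varepsilon$ that enters the running time only polylogarithmically. For example, accuracy $m^{-100}$ costs $O(m\log^3m)$ operations with $O(\log m)$-bit mantissas, rounding errors included. The algorithm rests on two facts:

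- During any $S$ consecutive steps of a sweep through the attributes, all earlier attributes can be arranged in $O(S)$ groups that move rigidly.
- The groups can be chosen so that their binomial weights are almost proportional on a complex disc. A few numbers then describe a whole group, although the weights can range over $\Theta(m)$ orders of magnitude.

Table 1 summarizes the bounds. The main result is an approximation, whereas the earlier formula is exact. Theorem 4 identifies an obstacle to removing the error: exact evaluation with almost linearly many bit operations would solve an open problem on triangle detection.

**TABLE 1** Cost of evaluating Choquet kernels. Here $\mathsf M(q)$ is the nearly linear cost of multiplying polynomials of degree $q$, and $\lambda=b+\log(m/\varepsilon)$.

| Method | Output | Entries | Operations |
|---|---|---|---|
| Fallah Tehrani et al. (2020) | any order, exact | real | $O(m^2\log m)$ |
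| via Barbay et al. (2017) | any order, exact | non-negative | $O(m^{3/2}\log m)$ |
| Theorem 1 | any order, accuracy $\varepsilon$ | real | $O(m\log m\cdot\log^2(\varepsilon^{-1}\log m))$ |
| Theorem 2 | all orders, accuracy $\varepsilon$ | in $\{0\}\cup[2^{-b},1]$ | $O(m\lambda^3\log^2m)$ |
| Theorem 3 | order $q$, exact | real | $O(\mathsf M(q)\,m\log m)$ |

Section 2 reviews earlier work, and Section 3 introduces the kernels. Section 4 contains the analytic estimates, which Section 5 turns into the main algorithm. Section 6 treats all orders at once, and Section 7 deals with exact evaluation.

## 2 | RELATED WORK

The Choquet kernel was presented by Fallah Tehrani, Strickert, and Hüllermeier (2014), and its compact form for arbitrary orders by Fallah Tehrani et al. (2020). Herin, Perny, and Sokolovska (2023) use such kernels to learn sparse preference models. For binary attributes, linear time suffices (Gilbert, Ouaguenouni, Öztürk, & Spanjaard, 2023). For non-negative real attributes, the best earlier bounds known to us are implicit in computational geometry, through identity (2) below. Two approaches are relevant:

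- *Independent sampling.* Staals and Tsirogiannis (2016) compute the expected area of the bounding box of a Bernoulli sample of $m$ planar points in time $O(m\log m)$. The full kernel, $q=m$, has the same product structure. Restricting the size of the subsets destroys this structure.
- *Subdivision and polynomial multiplication.* Barbay, Pérez-Lantero, and Rojas-Ledesma (2017) compute, for all $n$, the area covered by exactly $n$ of $m$ rectangles with $O(m^{3/2}\log m)$ arithmetic operations. This gives the same bound for a Choquet kernel of any order. They also reduce matrix multiplication to their problem, and Theorem 4 follows their idea of encoding products by areas and depths. Cabello and Chan (2019) obtain the bound $O(m^{3/2}\log m)$ for related sums that arise from Shapley values.

Our algorithm has the structure of a butterfly algorithm (Michielssen & Boag, 1996; Candès, Demanet, & Ying, 2009): targets are split, sources are merged, and partial sums are interpolated again at every level. Börm, Börst, and Melenk (2017) analyse repeated interpolation by means of complex neighbourhoods of shrinking intervals. They show that a degree logarithmic in the number of levels ensures stability, and we use the same principle. These works concern smooth oscillatory kernels, whereas our matrix depends on an arbitrary permutation. The ingredients specific to this paper are a partition adapted to that permutation and a uniform estimate for partial binomial sums.

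## 3 | THE DISCRETE CHOQUET INTEGRAL AND ITS KERNELS

For $x\in\mathbb R^m$ and a nonempty set $T\subseteq\{1,\dots,m\}$, write $x_T=\min_{i\in T}x_i$. The Choquet integral is a linear combination of the $x_T$, whose coefficients form the Möbius transform of the underlying measure. It is $q$-additive if only sets with $|T|\le q$ occur. The corresponding kernel and its absolute version are

$$K_q(x,y)=\sum_{1\le|T|\le q}x_Ty_T,\qquad K_q^{\rm abs}(x,y)=\sum_{1\le|T|\le q}|x_Ty_T|.\tag{1}$$

They coincide for non-negative vectors. In general, $K_q^{\rm abs}(x,y)\le\sqrt{K_q(x,x)K_q(y,y)}$ by the Cauchy–Schwarz inequality.

Throughout, $m\ge2$ and logarithms are binary. We count arithmetic operations, comparisons, and operations on indices. Floating-point arithmetic with $\kappa$-bit mantissas has its standard meaning: each operation has relative error $O(2^{-\kappa})$, and there is no overflow or underflow.

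### 3.1 | Geometric form

For non-negative vectors, let $D(X,Y)=\#\{i:X<x_i,\ Y<y_i\}$. The product $x_Ty_T$ is the area common to the rectangles $[0,x_i)\times[0,y_i)$ with $i\in T$. Hence, for $k\ge1$,

$$H_k:=\sum_{|T|=k}x_Ty_T=\int_0^\infty\!\!\int_0^\infty\binom{D(X,Y)}k\,dX\,dY.\tag{2}$$

### 3.2 | Sorted form

For arbitrary real vectors, renumber the attributes so that $x_1\ge\dots\ge x_m$. Choose a strict linear order $\prec$ on the indices such that $j\prec k$ implies $y_j\ge y_k$. Define

$$N(i,j)=\#\{k<i:k\prec j\},\qquad G_r(z)=\sum_{k=0}^r\binom zk,$$

where $G_r$ is regarded as a polynomial in $z\in\mathbb C$. The following identity is a rearrangement of the formula of Fallah Tehrani et al. (2020).

**Lemma 1** *For $q\ge2$,*

$$K_q(x,y)=\sum_{i=1}^m x_i\Big(y_iG_{q-1}(N(i,i))+Z_i\Big),\qquad Z_i=\sum_{j<i,\ i\prec j}y_jG_{q-2}(N(i,j)).\tag{3}$$

*Replacing $x_i$ and $y_j$ by their absolute values on the right, with both orders unchanged, gives $K_q^{\rm abs}(x,y)$.*

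**Proof.** Given $T$, let $i$ be its largest index and $j$ its last index under $\prec$. Then $x_Ty_T=x_iy_j$. The other members of $T$ form an arbitrary subset of $\{k<i:k\prec j\}$. Its size is at most $q-1$ if $i=j$, and at most $q-2$ otherwise. In the latter case, $j<i$ and $i\prec j$. ∎

**Example.** Let $x=(5,4,3,2,1)$, $y=(7,6,10,9,8)$, and $q=3$. The numbers $N(i,i)$ are $0,1,0,1,2$, and $Z=(0,0,19,32,45)$. Thus $K_3=181+166=347$, as in Table 1 of Fallah Tehrani et al. (2020). Observe that $Z_3,Z_4,Z_5$ are the values at $u=0,1,2$ of the single function $7G_1(u)+6G_1(1+u)$. Our algorithm compresses functions of this kind.

## 4 | PARTIAL BINOMIAL SUMS IN THE COMPLEX PLANE

Fix an integer $r\ge0$ and write $G=G_r$. At the integers, $G$ equals $2^n$ up to $r$, stays comparable to $2^n$ up to $2r$, and grows more slowly afterwards. We keep away from the two transitions.

Let $S\ge1$ be an integer. An interval $[c,c']$ with non-negative integer endpoints is called *$S$-regular* if its distance from both $r$ and $2r$ is at least $500S$ and, in case $c>2r$,

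$$40(r+1)S\left(\frac1c-\frac1{c'}\right)\le1.\tag{4}$$

For such an interval, put $g(z)=2^z$ if $c'<r$, and $g(z)=G(z)$ otherwise. In both cases, $g(n+u)=G(n+u)$ for all integers $n\in[c,c']$ and $0\le u\le S$.

**Lemma 2** *Let $[c,c']$ be $S$-regular, let $n\in[c,c']$ be an integer, and let $|\zeta|\le10S$. Then $g(n+\zeta)\ne0$ and*

$$\frac19\le\left|\frac{g(n+\zeta)\,g(c)}{g(c+\zeta)\,g(n)}\right|\le9.\tag{5}$$

**Proof.** If $c'<r$, the quotient equals $1$. Otherwise, let $\Pi(z)=\prod_{k=0}^r(z-k)$ and write $G=\rho\psi$, where $\rho(z)=2^z$ if the interval lies between $r$ and $2r$, and $\rho=\Pi$ if it lies above $2r$. We first prove that

$$|\psi(n+\zeta)|\le6\,\psi(n)\qquad\text{for }|\zeta|\le150S.\tag{6}$$

*Case 1: the interval lies between $r$ and $2r$.* Taylor's formula for $(1+w)^z$ gives

$$R(z):=2^z-G(z)=\frac{\Pi(z)}{r!}\int_0^1(1-w)^r(1+w)^{z-r-1}\,dw.$$

In particular, $R$ is positive and increasing on $(r,\infty)$. Write $n+\zeta=t+\mathrm i\tau$, $\alpha=t-r-1$, and $\beta=2r+1-t$. Then $\alpha+\beta=r$ and $\alpha,\beta\ge300S\ge2|\tau|$. Because $\alpha\beta^2\ge\min(\alpha,\beta)^2\,r/2$, it follows that

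$$\frac{\tau^2}{2\alpha}\le\frac{\beta^2}{4r}.$$

Moreover,

$$\frac{|\Pi(t+\mathrm i\tau)|}{\Pi(t)}\le\exp\Big(\frac{\tau^2}2\sum_{k=0}^r\frac1{(t-k)^2}\Big)\le e^{\tau^2/(2\alpha)},$$

so $|R(t+\mathrm i\tau)|\le e^{\tau^2/(2\alpha)}R(t)$.

Let $l=\lceil t\rceil\le2r$. The inequality $\Pr(\mathrm{Bin}(l,\frac12)\ge l/2+u)\le e^{-2u^2/l}$ for $u\ge0$ (Hoeffding, 1963) yields

$$R(t)\le R(l)=\sum_{k>r}\binom lk\le2^le^{-(2r+2-l)^2/(2l)}\le2^{t+1}e^{-\beta^2/(4r)}.$$

Thus $|\psi(t+\mathrm i\tau)|\le1+2^{-t}|R(t+\mathrm i\tau)|\le3$. On the other hand, $\psi(n)=\Pr(\mathrm{Bin}(n,\frac12)\le r)\ge\frac12$. This proves (6).

*Case 2: the interval lies above $2r$.* For $\operatorname{Re}z>r$,

$$\psi(z)=\frac1{r!}\int_0^1w^{z-r-1}(2-w)^r\,dw.$$

Indeed, expand $(2-w)^r=\sum_k\binom rk(1-w)^k$. By the beta integral, the $k$th term contributes $\binom z{r-k}/\Pi(z)$.

Hence $|\psi(z)|\le\psi(\operatorname{Re}z)$, and $\psi$ decreases on $(r,\infty)$. For real $t>2r$, the substitution $w=v^{1/(t-2r)}$ gives

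$$r!\,(t-2r)\,\psi(t)=\int_0^1\big(w(2-w)\big)^r\,dv.$$

The right-hand side is nondecreasing in $t$, because $w$ increases with $t$ for fixed $v$. Therefore,

$$|\psi(n+\zeta)|\le\psi(n-150S)\le\frac{n-2r}{n-2r-150S}\,\psi(n)\le2\psi(n),$$

which proves (6) in this case as well.

By (6) and the Schwarz lemma, $|\psi(n+\zeta)/\psi(n)-1|\le7/15$ for $|\zeta|\le10S$. Thus $g(n+\zeta)\neq0$, and $\psi$ contributes a factor between $1/3$ and $3$ to (5). In Case 1, $\rho$ contributes the factor $1$. In Case 2, both $t-k$ and $|t+\zeta-k|$ are at least $t/2$ for $t\in[c,n]$ and $0\le k\le r$. Consequently,

$$\left|\frac d{dt}\ln\left|\frac{\Pi(t+\zeta)}{\Pi(t)}\right|\right|\le\sum_{k=0}^r\frac{|\zeta|}{(t-k)\,|t+\zeta-k|}\le\frac{40(r+1)S}{t^2}.$$

Integrating from $c$ to $n$ and using (4), we see that $\rho$ contributes a factor between $1/e$ and $e$. Since $3e<9$, the lemma follows. ∎

We also need two standard bounds on interpolation. For an integer $p\ge1$ and $s>0$, let $U_s=\{\nu s/p:\nu=0,\dots,p-1\}$. Let $L_u$, $u\in U_s$, be the Lagrange basis for these nodes, and put $\mathcal I_sh=\sum_u h(u)L_u$.

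**Lemma 3** *If $h$ is analytic and $|h|\le A$ on the disc $|\zeta|\le9s$, then for $|\zeta|\le5s$,*

$$|h(\zeta)-\mathcal I_sh(\zeta)|\le3\,(3/4)^pA,\qquad\sum_{u\in U_s}|L_u(\zeta)|\le33^p.$$

**Proof.** With $\chi(\zeta)=\prod_{u\in U_s}(\zeta-u)$, the residue theorem gives

$$h(\zeta)-\mathcal I_sh(\zeta)=\frac1{2\pi\mathrm i}\oint_{|w|=9s}\frac{\chi(\zeta)\,h(w)}{\chi(w)(w-\zeta)}\,dw.$$

Here $|\chi(\zeta)|\le(6s)^p$, $|\chi(w)|\ge(8s)^p$, and $|w-\zeta|\ge4s$, which proves the first bound. The sum in the second is at most

$$\sum_{\nu=0}^{p-1}\frac{(6p)^{p-1}}{\nu!\,(p-1-\nu)!}=\frac{(12p)^{p-1}}{(p-1)!}\le(12e)^p\le 33^p.\qquad∎$$

## 5 | THE CHOQUET KERNEL IN NEARLY LINEAR TIME

**Theorem 1** *Given $x,y\in\mathbb R^m$, $1\le q\le m$, and $0<\varepsilon\le1/2$, a deterministic algorithm returns a number $\widetilde K$ with*

$$|\widetilde K-K_q(x,y)|\le\varepsilon\,K_q^{\rm abs}(x,y).$$

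*It uses $O(m\log m\cdot\log^2(\varepsilon^{-1}\log m))$ operations in floating-point arithmetic with $O(\log(m/\varepsilon))$-bit mantissas. The implied constants are absolute. For non-negative $x$ and $y$, the relative error is at most $\varepsilon$.*

**Proof of Theorem 1.** The case $q=1$ is an inner product, so let $q\ge2$, $r=q-2$, and $G=G_r$. Put $\theta=\varepsilon/(4\lceil\log m\rceil)$, and let $p$ be the least power of two with

$$486\,(3/4)^p\le\theta/2.\tag{7}$$

Then $p=O(\log(\varepsilon^{-1}\log m))$. The mantissa length $\kappa$ is chosen in Step 4.

*Step 1: preprocessing.* Sort the attributes as in Section 3.2. Let $\bar m$ be the least power of two with $\bar m\ge\max(m,p)$. Append indices $m<i\le\bar m$, placed last under $\prec$, with $y_i=0$. They do not affect $Z_1,\dots,Z_m$. Merge sort produces the $\prec$-sorted list of every dyadic interval of indices and all the counts $N(i,i)$.

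Tabulate $G_r(0),\dots,G_r(\bar m)$ by computing $G_r(\bar m)$ from its definition and then using

$$G_r(n)=\frac12\Big(G_r(n+1)+\binom nr\Big).$$

The binomial coefficients come from their multiplicative recurrences. Do the same for $G_{r+1}$. This takes $O(\bar m)$ operations and involves no subtraction of rounded numbers, so every entry has relative error $O(\bar m2^{-\kappa})$. It remains to approximate the sums $Z_i$ in (3).

*Step 2: grouping the attributes.* Halve $\{1,\dots,\bar m\}$ recursively until the intervals have length $p$. Consider an interval $I=\{a,\dots,a+S-1\}$ of the recursion. Call an index $j<a$ *old*, and call $n_j=N(a,j)$ its *depth*. In the order $\prec$, the old indices have depths $0,1,\dots,a-2$.

A *run* is a set of old indices with consecutive depths $c,\dots,c'$. It is *large* if it has at least two members. Singletons are always *admissible*. A large run is admissible if

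1. no index of $I$ lies between two of its members under $\prec$, and
2. the interval $[c,c']$ is $S$-regular.

Let $J$ be admissible and $i\in I$. By the first condition, the number

$$d_J(i)=N(i,j)-N(a,j)\in[0,i-a]$$

is the same for all $j\in J$, and so is the truth value of $i\prec j$.

An admissible run for $I$ is also an admissible run for each half of $I$. Indeed, no index is inserted between its members, and its depths increase by a common amount of at most $S/2$. If the run is large, its depths stay on the same sides of $r$ and $2r$, at distance at least $499S$, and the left-hand side of (4) does not increase.

We maintain a partition of the old indices into admissible runs. At the root, it is empty. For a half $I^*$ of $I$, of length $s=S/2$, start with the runs of $I$. If $I^*$ is the second half, add the indices of the first half as singletons. Call all these sets *pieces*. Scan them in the order $\prec$, append the next piece to the current run whenever the union is admissible for $I^*$, and otherwise start a new run.

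We claim that this produces $O(s)$ runs. Mark the gap between the depths $n$ and $n+1$ in each of the following cases:

- An index of $I^*$ lies in this gap. There are at most $s$ such gaps.
- One of $n,n+1$ is at distance less than $500s$ from $r$ or $2r$. There are $O(s)$ such gaps.
- We have $n>2r$ and $\lfloor40(r+1)s/n\rfloor\ne\lfloor40(r+1)s/(n+1)\rfloor$. There are at most $40s$ such gaps, because these integers are nonincreasing and lie in $[0,40s]$.

A run without a marked gap is admissible. By the scanning rule, the union of any two consecutive final runs contains an inadmissible run, and hence a marked gap. Pairing consecutive runs proves the claim.

For each run, we keep its size and its first and last member. Depths are prefix sums of sizes, and one merge with the sorted list of $I^*$ locates the gaps of the first kind. The partition for $I^*$ is therefore built with $O(S)$ operations.

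*Step 3: summarizing a run.* For a large admissible run $J$ with least depth $c$, let $g$ be as in Section 4, and define

$$f_J(\zeta)=\sum_{j\in J}y_j\,g(n_j+\zeta),\qquad W_J(\zeta)=\sum_{j\in J}|y_j|\,|g(n_j+\zeta)|,\qquad w_J=\frac{W_J(0)}{G(c)}.$$

Lemma 2 gives

$$\tfrac19\,w_J\,|g(c+\zeta)|\le W_J(\zeta)\le9\,w_J\,|g(c+\zeta)|\qquad(|\zeta|\le10S).\tag{8}$$

The algorithm stores $p$ numbers for $J$. We regard them as the values, at the integer nodes $U_S$, of a polynomial $P_J$ of degree less than $p$. They define the approximation

$$\tilde f_J(\zeta)=g(c+\zeta)P_J(\zeta).$$

Nothing is stored for singletons, whose contributions are read from the table.

Let $J^*$ be a large run formed for $I^*$. Denote its depths by $n_j^*$, the least of them by $c^*$, and the increase in depth of a large piece $J\subseteq J^*$ by $d_J\le s$. Every large piece lies on the same side of $r$ as $J^*$ and thus has the same function $g$. Put

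$$F(\zeta)=\sum_{\text{large pieces }J\subseteq J^*}\tilde f_J(d_J+\zeta)+\sum_{\text{singleton pieces }\{j\}\subseteq J^*}y_j\,g(n_j^*+\zeta),\qquad h(\zeta)=\frac{F(\zeta)}{g(c^*+\zeta)}.$$

For $J^*$, store the computed values of $h(u)$, $u\in U_s$.

Only tabulated values of $G$ are needed here. Each $P_J(d_J+u)$ is evaluated by Lagrange's formula, whose $p$ weights are obtained with $O(p)$ operations from prefix and suffix products of integer differences. Their denominators are computed once per level. The passage from $I$ to $I^*$ thus costs $O(Sp^2)$ operations.

*Step 4: the error, including rounding.* We show by induction that every large run at distance $\ell$ from the root satisfies

$$|\tilde f_J(\zeta)-f_J(\zeta)|\le\ell\theta\,W_J(\zeta)\qquad(|\zeta|\le5S).\tag{9}$$

Here $\tilde f_J$ is the exact function defined by the stored, rounded numbers. Note that $\ell\le\lceil\log m\rceil$, so $\ell\theta\le\varepsilon/4$. At the root, there is nothing to prove.

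Assume (9) for $I$, and write $w=w_{J^*}$. If $|\zeta|\le9s$, then $|d_J+\zeta|\le5S$. Summing (9) over the pieces gives

$$|F(\zeta)-f_{J^*}(\zeta)|\le\ell\theta\,W_{J^*}(\zeta)\qquad(|\zeta|\le9s).\tag{10}$$

By Lemma 2 and by (8) for $J^*$, the function $h$ is analytic on this disc, and $|h|\le18w$ there.

Next, we bound the rounding error in $h(u)$. This number is computed as a sum of $O(\bar mp)$ terms, each formed with relative error $O(\bar m2^{-\kappa})$. The error is therefore at most $O(\bar mp2^{-\kappa})$ times the sum of the absolute values of the terms. By (8) and (9), the stored values of a large piece $J$ are at most $18w_J$ in absolute value. By Lemma 3 and (8), the terms that it contributes to $F(u)$ have total absolute value at most

$$18\cdot33^p\,w_J\,G(c+d_J+u)\le162\cdot33^p\,W_J(d_J+u).$$

Sum over all pieces, including the singletons, divide by $G(c^*+u)$, and apply (8) to $J^*$. It follows that the stored value differs from $h(u)$ by at most $\delta w$, where $\delta=O(\bar mp\,33^p\,2^{-\kappa})$. Choose $\kappa=O(p+\log(m/\varepsilon))=O(\log(m/\varepsilon))$ so that $9\cdot33^p\delta\le\theta/2$.

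For $|\zeta|\le5s$, Lemma 3 now gives $|P_{J^*}(\zeta)-h(\zeta)|\le(54(3/4)^p+33^p\delta)\,w$. Multiplying by $|g(c^*+\zeta)|$ and using (8) and (7), we obtain

$$|\tilde f_{J^*}(\zeta)-F(\zeta)|\le9\big(54(3/4)^p+33^p\delta\big)W_{J^*}(\zeta)\le\theta\,W_{J^*}(\zeta).$$

Together with (10), this proves (9) at distance $\ell+1$.

*Step 5: the output.* Let $I$ be an interval of length $p$, and let $i\in I$. A large run $J$ that follows $i$ under $\prec$ contributes $f_J(d_J(i))$ to $Z_i$, and the other large runs contribute nothing. Replace $f_J$ by $\tilde f_J$. Since $d_J(i)\in\{0,\dots,p-1\}=U_p$, the required value of $P_J$ is stored. The terms from singleton runs and from indices $a\le j<i$ are computed directly. The counters $d_J(i)$ and $N(i,j)$ are updated as $i$ increases, where the counter of $j\in I$ starts at $N(j,j)$. The whole interval costs $O(p^2)$ operations.

Insert the results into (3). By (9) and Lemma 1, the replacements cause an error of at most $(\varepsilon/4)K_q^{\rm abs}$. Rounding in this last step, and rounding of the inputs, add $O(\bar m2^{-\kappa})K_q^{\rm abs}$. This is at most $(\varepsilon/2)K_q^{\rm abs}$ if the constant in $\kappa$ is large enough.

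If $p\le m$, there are $O(\log m)$ levels, each of cost $O(mp^2)$. If $p>m$, the root is the only interval, and the total cost is $O(p^2)$. In both cases, the cost is $O(mp^2\log m)$. ∎

The exponents of the floating-point numbers also stay short. Up to the final products with the $x_i$, the data are only added and multiplied by table entries, their reciprocals, and Lagrange weights. Each such operation enlarges the range of exponents by an amount polynomial in $\bar m$ and $\kappa$. Thus, for inputs of $O(\log(m/\varepsilon))$ bits, the algorithm uses $m\cdot\mathrm{polylog}(m/\varepsilon)$ bit operations.

## 6 | THE WHOLE FAMILY OF CHOQUET KERNELS

When the order is selected by cross-validation, the kernel is needed for many values of $q$. For data in the unit interval with $b$ binary places, a small number of orders determines all the others to high precision.

**Theorem 2** *Let all entries of $x$ and $y$ lie in $\{0\}\cup[2^{-b},1]$, let $0<\varepsilon\le1/2$, and put $\lambda=b+\log(m/\varepsilon)$. Then all of $K_1(x,y),\dots,K_m(x,y)$ can be computed deterministically with relative error at most $\varepsilon$, using $O(m\lambda^3\log^2m)$ operations with $O(\lambda)$-bit mantissas.*

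**Proof of Theorem 2.** Delete the attributes with $x_iy_i=0$, because sets containing them contribute nothing. Let $m$ now be the number of remaining attributes; higher orders give the full kernel. If $m\le C\lambda$, where $C$ is a sufficiently large absolute constant, apply Theorem 1 to each order. Assume that $m>C\lambda$.

Let $V_n$ be the area of the part of the unit square on which $D=n$. Then $\sum_nV_n=1$. Define

$$E(z)=\sum_{n=0}^mV_n\prod_{l=n+1}^m\Big(1-\frac zl\Big).$$

At an integer $1\le k\le m$, the product equals $\binom nk/\binom mk$. By (2),

$$E(k)=H_k\Big/\binom mk\in[4^{-b},1],\qquad K_q=\sum_{k=1}^q\binom mkE(k).\tag{11}$$

We claim that for integers $k\le m/2$ and $1\le\varrho\le k/6$,

$$|E(z)|\le1\qquad(|z-k|\le\varrho).\tag{12}$$

Indeed, $|1-z/l|>1$ holds exactly when $l<|z|^2/(2\operatorname{Re}z)$. The modulus of the product is therefore largest at $n=m$, where it is $1$, or at $n=0$. There it is at most

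$$\frac1{m!}\prod_{l=1}^m(|l-k|+\varrho)\le\binom{k+\varrho}\varrho\binom{m-k+\varrho}\varrho\Big/\binom mk.$$

Since $4\varrho\le\min(k,m/3)$, we have

$$\binom{k+\varrho}\varrho\binom{m-k+\varrho}\varrho\le\binom{m+2\varrho}{2\varrho}\le2^{2\varrho}\binom m{2\varrho}\le\binom m{4\varrho}\le\binom mk.$$

The second inequality holds factor by factor, and the third uses $\binom m{j}\ge2\binom m{j-1}$ for $1\le j\le m/3$. This proves (12).

For $j\le m/2$, we have $K_{j-1}\le K_j\le m\binom mj$, where $K_0=0$. Two calls to Theorem 1 with accuracy $\delta$ thus give $E(j)=(K_j-K_{j-1})/\binom mj$ with error at most $2m\delta$. Choose an integer $p=\Theta(\lambda)$ and $\delta=2^{-\Theta(\lambda)}$ with

$$3(3/4)^p+2m\,33^p\delta\le\varepsilon4^{-b}/4.$$

Compute $E(j)$ in this way for all $j<54p$.

For an integer $k$ with $54p\le k\le m/2$, put $s=p\lfloor k/(54p)\rfloor$, so that $k/108\le s\le k/54$. Compute $E$ at the $p$ integers $k-u$, $u\in U_s$. By (12) with $\varrho=9s$, Lemma 3 applies to $\zeta\mapsto E(k-\zeta)$. Interpolation therefore gives $E(j)$ with error at most $\varepsilon4^{-b}/4$ whenever $|j-k|\le k/22$, at a cost of $O(p)$ operations per value.

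Use the centres $k_0=\lfloor m/2\rfloor$ and $k_{i+1}=\lfloor21k_i/22\rfloor$, as long as they are at least $54p$. These $O(\log m)$ centres cover all remaining orders up to $23k_0/22$. By (11), each such $E(j)$ is obtained with relative error at most $\varepsilon/4$.

Discard the terms of higher order. For large $C$, these orders exceed $0.51m$, so by Hoeffding's inequality their total is at most $2^me^{-m/5000}$. Because $K_{k_0}\ge4^{-b}2^{m-2}$ and $m>C\lambda$, this is at most $(\varepsilon/4)K_{k_0}$. The prefix sums in (11) now give all the kernels.

Each interpolation sum has terms of total absolute value at most $2\cdot33^p$, so $O(\lambda)$-bit mantissas keep the additional relative error from rounding below $\varepsilon/2$. In total, there are $O(\lambda\log m)$ calls to Theorem 1, each of cost $O(m\lambda^2\log m)$. ∎

## 7 | EXACT EVALUATION

For small orders and for the full kernel, the recursion of Section 5 needs no approximation. Let $\mathsf M(q)\ge q$ be the cost of multiplying two polynomials of degree at most $q$; one may take $\mathsf M(q)=O(q\log q\log\log q)$ (von zur Gathen & Gerhard, 2013). The upper bound for $q=m$ below is essentially that of Staals and Tsirogiannis (2016) and is included for completeness.

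**Theorem 3** *In exact real arithmetic, $K_q(x,y)$ can be computed with $O(\mathsf M(q)\,m\log m)$ operations, and $K_m(x,y)$ with $O(m\log m)$ operations. For every $2\le q\le m$, a computation tree over $+,-,\times,/$ and comparisons that computes $K_q$ has depth $\Omega(m\log m)$. Thus the complexity in this model is $\Theta(m\log m)$ for every fixed $q\ge2$ and for $q=m$.*

**Proof of Theorem 3.** Let $q\ge2$. Continue the recursion down to intervals of length $1$, and drop the regularity condition. There are still $O(S)$ runs per interval. For each run, store the coefficients of the polynomial $f_J(\zeta)=\sum_{j\in J}y_jG_{q-2}(n_j+\zeta)$. The coefficients of $G_{q-2}$ are computed once, with $O(q^2)=O(qm)$ operations. Each piece then requires one shift of the variable and one addition. A shift reduces to one polynomial multiplication (Aho, Steiglitz, & Ullman, 1975), which gives the first bound.

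If $q=m$, every depth in $Z_1,\dots,Z_m$ is at most $m-2$, so $G_{m-2}(n)$ may be replaced by $2^n$. Then $f_J(u)=2^uf_J(0)$, and one number per run suffices.

For the lower bound, fix $y=(1,\dots,1)$. On the open cone $x_{\sigma(1)}>\dots>x_{\sigma(m)}>0$, the kernel equals $\sum_iG_{q-1}(i-1)\,x_{\sigma(i)}$. The coefficients increase strictly with $i$, so the $m!$ cones give distinct linear functions. Each leaf of the tree computes one rational function on a semialgebraic set. For each cone, one of these sets contains an open subset of the cone, and the function of that leaf equals the corresponding linear function identically. Hence there are at least $m!$ leaves. ∎

Theorem 3 charges unit cost for operations on numbers that can have $\Theta(m)$ bits. Theorem 1 does not rely on such operations. One may ask whether an exact algorithm can do without them as well, because the exact kernel of integer vectors with $O(\log m)$-bit entries has only $O(m)$ bits. The next result identifies an obstacle.

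**Theorem 4** *Consider a tripartite graph with parts $A,B,C$, where $|A|=|B|=n$ and $|C|=k$, and with $e$ edges between $A$ and $B$. Put $\Lambda=e+nk$. A randomized algorithm decides whether the graph contains a triangle, with one-sided error at most $1/4$, using $\Lambda\cdot\mathrm{polylog}\,\Lambda$ bit operations and two exact evaluations of the full Choquet kernel. The vectors involved have $O(\Lambda\log\Lambda)$ non-negative integer entries of $O(\log\Lambda)$ bits.*

The proof is given in the Appendix.

Consequently, exact evaluation with $m^{1+o(1)}$ bit operations would give triangle detection in $n$-vertex graphs in time $n^{2+o(1)}$. The best bound known to us is $n^{\omega+o(1)}$ (Itai & Rodeh, 1978), where the matrix multiplication exponent satisfies $\omega\le9/4$ (OpenAI, 2026). It would also give time $n^{3/2+o(1)}$ for $k=\sqrt n$ and $e=n^{3/2}$, which is less than the size of the $n\times n$ matrix product in the usual method. This is a conditional barrier; we do not prove a superlinear lower bound on the bit complexity.

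## 8 | CONCLUDING REMARKS

We have shown that a Choquet kernel of any order can be evaluated to high precision at a cost within polylogarithmic factors of an ordinary inner product. The guarantee is deterministic, holds in floating-point arithmetic, and does not depend on the range of the data. The results are asymptotic. The constants in the definition of regularity are large and have not been optimized, and we report no experiments. It remains open whether the dependence on $b$ in Theorem 2 can be removed, and what the exact arithmetic complexity is for intermediate orders such as $q=m/2$.

## REFERENCES

Aho, A. V., Steiglitz, K., & Ullman, J. D. (1975). Evaluating polynomials at fixed sets of points. *SIAM Journal on Computing*, 4(4), 533–539.

Barbay, J., Pérez-Lantero, P., & Rojas-Ledesma, J. (2017). Depth distribution in high dimensions. arXiv:1705.10022.

Börm, S., Börst, C., & Melenk, J. M. (2017). An analysis of a butterfly algorithm. arXiv:1703.01941.

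Cabello, S., & Chan, T. M. (2019). Computing Shapley values in the plane. In *35th International Symposium on Computational Geometry* (LIPIcs 129, pp. 20:1–20:19).

Candès, E., Demanet, L., & Ying, L. (2009). A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Modeling & Simulation*, 7(4), 1727–1750.

Fallah Tehrani, A., Strickert, M., & Ahrens, D. (2020). A class of monotone kernelized classifiers on the basis of the Choquet integral. *Expert Systems*, 37, e12506.

Fallah Tehrani, A., Strickert, M., & Hüllermeier, E. (2014). The Choquet kernel for monotone data. In *Proceedings of ESANN 2014*.

Gilbert, H., Ouaguenouni, M., Öztürk, M., & Spanjaard, O. (2023). Robust ordinal regression for subsets comparisons with interactions. arXiv:2308.03376.

Herin, M., Perny, P., & Sokolovska, N. (2023). Learning preference models with sparse interactions of criteria. In *Proceedings of IJCAI 2023*.

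Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Itai, A., & Rodeh, M. (1978). Finding a minimum circuit in a graph. *SIAM Journal on Computing*, 7(4), 413–423.

Michielssen, E., & Boag, A. (1996). A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Transactions on Antennas and Propagation*, 44(8), 1086–1093.

OpenAI. (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 701–717.

Staals, F., & Tsirogiannis, C. (2016). Computing the expected value and variance of geometric measures. arXiv:1610.03788.

von zur Gathen, J., & Gerhard, J. (2013). *Modern computer algebra* (3rd ed.). Cambridge University Press.

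## APPENDIX

**Proof of Theorem 4.** We use the fact that interpolation and multipoint evaluation of polynomials of degree $d$ over a field take $d\cdot\mathrm{polylog}\,d$ field operations (von zur Gathen & Gerhard, 2013, Chapter 10).

*Encoding the neighbourhoods.* Choose a prime $\ell$ with $8k<\ell<16k$, and identify $C$ with $\{1,\dots,k\}\subset\mathbb F_\ell$. For each $v\in A\cup B$, draw $\xi_v$ independently and uniformly from $\{0,\dots,7\}$. Compute the polynomial $Q_v$ over $\mathbb F_\ell$ of degree less than $k$ that equals $\xi_v$ at the neighbours of $v$ in $C$ and vanishes on the rest of $C$. Represent its $k$ coefficients by integers in $\{1,\dots,\ell\}$.

*The two instances.* Assign consecutive half-open intervals $I_v$ of the $X$-axis, starting at $0$, to the vertices $v\in A$. Cut $I_v$ into $k$ strips whose widths, in order of decreasing coordinate, are the coefficients of $z^0,\dots,z^{k-1}$ in $Q_v$. Do the same for $B$ on the $Y$-axis. All endpoints are integers of size at most $\Gamma=nk\ell$.

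An attribute is specified by its pair $(x_i,y_i)$. Both instances contain an attribute $(X,\Gamma)$ for every inner strip boundary $X$ of an interval on the first axis, and an attribute $(\Gamma,Y)$ for every such boundary $Y$ on the second. For each edge $vv'$ between $A$ and $B$, write $I_v\times I_{v'}=[X_0,X_1)\times[Y_0,Y_1)$ and add two more attributes:

- $(X_0,Y_1)$ and $(X_1,Y_0)$ in instance $0$;
- $(X_0,Y_0)$ and $(X_1,Y_1)$ in instance $1$.

Each instance has at most $2\Lambda$ attributes. Let $D_0$ and $D_1$ be the corresponding functions from Section 3.1. By inclusion–exclusion, $D_1-D_0$ is the indicator of the disjoint union of the rectangles $I_v\times I_{v'}$ over the edges $vv'$.

Within such a rectangle, $D_0$ equals $c_{vv'}+\alpha+\beta$ on the product of the strips belonging to $z^\alpha$ and $z^\beta$. The integer $c_{vv'}\ge0$ depends only on the order of the intervals and on the graph, and not on the random numbers. Therefore, the polynomials

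$$\Phi_j(z)=\int_0^\Gamma\!\!\int_0^\Gamma z^{D_j(X,Y)}\,dX\,dY\qquad(j=0,1)$$

satisfy

$$\Phi_1(z)-\Phi_0(z)=(z-1)\Delta(z),\qquad\Delta(z)=\sum_{\text{edges }vv'}z^{c_{vv'}}Q_v(z)Q_{v'}(z).$$

*Reading the kernel values.* The coefficients of $\Phi_j$ are integers between $0$ and $\Gamma^2$. Repeat every attribute $t=\lceil\log(\Gamma^2+1)\rceil$ times. By (2), the full kernel of the resulting vectors is

$$\int_0^\Gamma\!\!\int_0^\Gamma\big(2^{tD_j(X,Y)}-1\big)\,dX\,dY=\Phi_j(2^t)-\Gamma^2.$$

After adding $\Gamma^2$, its digits in base $2^t$ are the coefficients of $\Phi_j$. Two kernel values thus give $\Phi_0$ and $\Phi_1$, and division by $z-1$ gives $\Delta$.

Evaluate $\Delta$ modulo $\ell$ at all $w\in C$. The value at $w$ is

$$\Delta(w)\equiv\sum_{\text{triangles }vv'w}w^{c_{vv'}}\,\xi_v\,\xi_{v'}\pmod\ell.$$

Report a triangle if one of these values is nonzero. If there is no triangle, all of them vanish. If $w$ lies in a triangle, the right-hand side is a nonzero polynomial of degree $2$ in the $\xi_v$. By the Schwartz–Zippel lemma (Schwartz, 1980), it vanishes with probability at most $2/8$. Apart from the two kernel evaluations, all steps take $\Lambda\cdot\mathrm{polylog}\,\Lambda$ bit operations. ∎
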